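\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bB}{\boldsymbol{B}^*}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{_{\rm off}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf On-Line Learning with Restricted Training Sets:\\
Exact Solution for Individual Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine the dynamics of on-line learning in large perceptrons for one given training set, of size proportional to the number of inputs, and for any bounded smooth learning rule. No average over training sets is taken. The field of each example follows its own scalar jump process, with parameters fixed by closed equations that have a unique solution. We prove that this description is exact whenever a coherence parameter, computed from that solution, tends to zero. The condition holds for some explicit non-random training sets. It also holds almost surely for independent sub-Gaussian input vectors, whose components need not be independent, simultaneously for all teacher outputs and all bounded initial weights.
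\end{abstract}

\tableofcontents

\section{Introduction}

When a perceptron with $N$ inputs is trained on-line on $p=\alpha N$ examples, each example is presented repeatedly and the student fields become non-Gaussian. Rae, Sollich and Coolen~\cite{RSC} calculated their distribution exactly for the Hebbian rule, averaged over random binary training sets with a noisy perceptron teacher. Other rules were then treated by replica and generating functional methods~\cite{CS,HC}, and rigorous mean-field theories followed for gradient flow and for extensive batches~\cite{CCM,Ger}. For single-example updates, the most general result known to us is that of Fan and Wang~\cite{FW}. It covers smooth nonlinear rules. It requires inputs with independent components of equal variance, outputs generated from finitely many teacher fields and independent noise, and initial weights independent of the inputs.

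These theories describe an ensemble of training sets. Less is known about a training set which is simply given. Paquette et al.~\cite{Paq} allow deterministic data, but only for the linear rule. For nonlinear iterations with a fixed number of steps, Dudeja, Lu and Sen~\cite{DLS} treat delocalized matrices with random signs, and Gorini et al.~\cite{GJKP} treat deterministic matrices with polynomial nonlinearities.

Here we solve nonlinear on-line learning, over times of order $N$ updates, with the order of presentation as the only source of randomness. Inputs, outputs and initial weights are fixed and may be related to each other in any way. We obtain the field distribution of each individual example, with an error that vanishes on average over the examples, provided that a computable parameter $\eps$ tends to zero. The result is stated at the end of section~\ref{sec:eff}. We then verify $\eps\to0$ for independent sub-Gaussian input vectors, uniformly in the outputs and the initial weights. For perceptrons with bounded rules and such inputs, this removes all three of the above restrictions of~\cite{FW}.

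Several ingredients are borrowed. Our equations are a dynamical counterpart of the adaptive TAP approximation of Opper and Winther~\cite{OW}; see also~\cite{BSO}. Their reformulation as an iteration without memory terms follows \c{C}akmak and Opper~\cite{CO} and~\cite{DLS}. Poisson clocks are used as in~\cite{FW,Paq}, and Gaussian limits are obtained by the second-order Poincar\'e method~\cite{Cha,NPR}.

\section{Definitions and Microscopic Expressions}

The training inputs $\bxi^1,\ldots,\bxi^p\in\mathbb{R}^N$ are fixed, with overlap matrix $K_{\mu\nu}=\bxi^\mu\cdot\bxi^\nu/N$. Starting from $\bJ_0$, the student weights evolve according to
\be
\bJ(\ell+1)=\sigma\bJ(\ell)+\frac{\eta}{N}\,\bxi^{\mu(\ell)}\,
g_{\mu(\ell)}\big(\bJ(\ell)\cdot\bxi^{\mu(\ell)}\big),
\qquad \sigma=1-\frac{\gamma}{N},
\label{rule}
\ee
where $\eta,\gamma\ge0$ and the indices $\mu(\ell)$ are independent and uniform. Each $g_\mu$ is a $C^2$ function with $|g_\mu|,|g_\mu'|,|g_\mu''|\le1$; larger bounds can be absorbed into $\eta$. The teacher output $T^\mu$ enters only through $g_\mu$. Hebbian learning has $g_\mu=T^\mu$, and logistic learning has $g_\mu(x)=T^\mu/(1+e^{T^\mu x})$. We consider an arbitrary sequence of such problems with $N\to\infty$, subject to
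\be
\|K\|,\ \alpha,\ \alpha^{-1},\ \eta,\ \gamma,\ |\bJ_0|\ \le\ \Lambda
\label{bounds}
\ee
for a fixed $\Lambda$. We study the student fields $x_\mu(t)=\bJ(\lfloor Nt\rfloor)\cdot\bxi^\mu$ for $t$ in a fixed interval $[0,\tau]$.

Brackets $\av{\ldots}$ denote averages at fixed training set. The letter $c$ denotes constants independent of $N$ and $\mu$. We write $|v|$ for the Euclidean norm and $\|B\|$ for the operator norm. For random $p$-vectors and for $p\times p$ matrices we also use
\[
\|v\|_*^2=\frac1p\av{|v|^2},\qquad
\|B\|_1=\frac1p\tr\sqrt{B^\top B},\qquad
\|B\|_2^2=\frac1p\sum_{\mu\nu}B_{\mu\nu}^2,\qquad
\|B\|\off^4=\frac1p\sum_{\mu\ne\nu}B_{\mu\nu}^4 .
\]
Note that $\|\av{vv'^\top}\|_1\le\|v\|_*\|v'\|_*$, $\|B\|_1\le\|B\|_2$ and $\|B\|\off\le\|B\|$.

Iteration of (\ref{rule}) gives
\be
\bJ(\ell)=\sigma^\ell\Big[\bJ_0+\frac1N\sum_\mu\bxi^\mu U_\mu(\ell)\Big],\qquad
U_\mu(\ell)=\eta\sum_{k<\ell}\sigma^{-k-1}\delta_{\mu,\mu(k)}\,g_\mu(\bJ(k)\cdot\bxi^\mu).
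\label{micro}
\ee
It is easier to work in continuous time. Give the examples independent Poisson clocks $n_\mu(t)$ of rate $1/\alpha$. Put $z^0_\mu=\bJ_0\cdot\bxi^\mu$, so that $\|z^0\|_*\le c$, and $f_\mu(t,z)=\eta e^{\gamma t}g_\mu(e^{-\gamma t}z)$. Define
\be
z(t)=z^0+Ku(t),\qquad u_\mu(t)=\int_{(0,t]}f_\mu(s,z_\mu(s-))\,dn_\mu(s).
\label{true}
\ee
Appendix~\ref{app:time} shows that, when the $\mu(\ell)$ are read off from the order in which the clocks ring,
\be
\|U(\lfloor Nt\rfloor)-u(t)\|_*\to0,\qquad\text{and hence}\qquad \|x(t)-e^{-\gamma t}z(t)\|_*\to0 .
\label{depois}
\ee
It therefore suffices to solve (\ref{true}). We will often use two elementary estimates, in the second of which $a$ is any predictable process:
\be
|u_\mu(t)-u_\mu(s)|\le c\,|n_\mu(t)-n_\mu(s)|,\qquad
\Big\langle\Big(\int_{(0,t]}a\,dn_\mu\Big)^2\Big\rangle\le c\int_0^t\av{a(s)^2}\,ds .
\label{basic}
\ee

\section{Single-Example Processes}
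\label{sec:eff}

A {\em causal operator} acts on paths by $(Av)(t)=A^0v(t)+\int_0^tA(t,s)v(s)\,ds$, with a bounded measurable kernel that may be scalar or matrix-valued. Products denote composition. We call $A$ {\em strict} if $A^0=0$; then $1+A$ is invertible by its Neumann series. We call $A$ {\em regular} if $\|A^0\|,\|A(t,s)\|\le c$ and $\|A(t,s)-A(t',s)\|\le c|t-t'|$ for $s\le t,t'$.

We replace (\ref{true}) by $p$ independent scalar processes,
\be
\hat z_\mu=h_\mu+\zeta_\mu+G_\mu\hat u_\mu,\qquad
\hat u_\mu(t)=\int_{(0,t]}f_\mu(s,\hat z_\mu(s-))\,dn_\mu(s).
\label{eff}
\ee
Here $h_\mu$ is a continuous function and $G_\mu$ is a scalar causal operator. The $\zeta_\mu$ are continuous centred Gaussian processes, independent of each other and of the clocks. Equation (\ref{eff}) is solved from one jump to the next. We denote by $\cU_\mu[\phi]$ the solution $\hat u_\mu$ obtained when $\zeta_\mu$ is replaced by a path $\phi$.

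Let $\bar u_\mu=\av{\hat u_\mu}$ and $\bar z_\mu=\av{\hat z_\mu}$. The response $\chi_\mu$ is the strict operator defined on continuous paths $v$ by
\[
\chi_\mu v=\frac{d}{d\lambda}\av{\cU_\mu[\zeta_\mu+\lambda v]}\Big|_{\lambda=0};
\]
its kernel is given in (\ref{chi}). The response of $\bar u_\mu$ to the total mean field $\bar z_\mu$, and the fluctuation left after this linear response has been subtracted, are
\be
\Sigma_\mu=\chi_\mu(1+G_\mu\chi_\mu)^{-1},\qquad
\hat w_\mu=\hat u_\mu-\bar u_\mu-\Sigma_\mu(\hat z_\mu-\bar z_\mu).
\label{sigma}
\ee
We regard $\Sigma$, $G$ and $\chi$ as diagonal matrices of operators. The overlaps of the inputs enter through
\be
\Pi=(1-K\Sigma)^{-1}K,\qquad P=(1+\Pi_{\rm d}\Sigma)^{-1}\Pi,\qquad
C(t,s)=\av{(M\hat w)(t)\,(M\hat w)(s)^\top},
\label{prop}
\ee
where $\Pi_{\rm d}$ is the diagonal part of $\Pi$ and $M$ is the off-diagonal part of $P$. The matrix $C$ depends on $\hat w$ only through the diagonal matrix $q(t,s)=\av{\hat w(t)\hat w(s)^\top}$. The equations are closed by
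\be
G_\mu=P_{\mu\mu},\qquad h=z^0+K\bar u-G\bar u,\qquad
\av{\zeta_\mu(t)\zeta_\mu(s)}=C_{\mu\mu}(t,s).
\label{close}
\ee

Appendix~\ref{app:sol} proves that (\ref{eff})--(\ref{close}) have exactly one solution for every training set. It also shows that $\Sigma$, $\Pi$, $P$, and hence $G$ and $M$, are regular, and that
\be
\av{v(t)^2}\le c,\qquad \av{(v(t)-v(s))^2}\le c|t-s|\qquad\text{for } v=\hat w_\mu,\ \zeta_\mu .
\label{holder}
\ee
These constants depend only on $\Lambda$ and $\tau$. To see the purpose of (\ref{sigma}), write $\hat w_\mu=\cW_\mu[\zeta_\mu]$ with
\[
\cW_\mu[\phi]=(1-\Sigma_\mu G_\mu)(\cU_\mu[\phi]-\bar u_\mu)-\Sigma_\mu\phi .
\]
The mean response of $\cW_\mu$ to a shift of $\zeta_\mu$ is $(1-\Sigma_\mu G_\mu)\chi_\mu-\Sigma_\mu=0$. By the Cameron--Martin formula, the mean response to the shift $C_{\mu\mu}(\cdot,s)$ equals the covariance with $\zeta_\mu(s)$. Thus
\be
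\av{\hat w_\mu(t)}=0,\qquad\av{\hat w_\mu(t)\zeta_\mu(s)}=0\qquad\text{for all } t,s .
\label{orth}
\ee

The {\em coherence} of the problem is
\be
\eps=\|K\|\off+\sup_{s\le t}\|P(t,s)\|\off+\sup_{s,t}\|C(t,s)\|\off .
\label{eps}
\ee
It is computed from the solution of (\ref{eff})--(\ref{close}), without reference to the true dynamics. Off-diagonal entries of order $N^{-1/2}$ give $\eps=O(N^{-1/4})$.

To compare two families $X=(X_\mu)$ and $X'=(X'_\mu)$ of random vectors of fixed dimension, let $d_2$ be the quadratic Wasserstein distance between distributions, i.e.\ the least root mean square distance over all couplings. We write $X\simeq X'$ if
\[
\max_\pi\ \frac1p\sum_\mu d_2\big((X_\mu,X_{\pi\mu}),(X'_\mu,X'_{\pi\mu})\big)^2\to0,
\]
the maximum being over all permutations $\pi$ of the examples. This relation is preserved when uniformly Lipschitz maps $F_\mu$ are applied to $X_\mu$ and $X'_\mu$. It also passes to families that can be approximated arbitrarily well in $\limsup_N\|\cdot\|_*$.

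\medskip\noindent{\bf Main result.} {\em Assume (\ref{bounds}) and $\eps\to0$. For any times $t_1,\ldots,t_k\in[0,\tau]$, let $Z_\mu=(z_\mu(t_i),u_\mu(t_i))_{i\le k}$ and $\hat Z_\mu=(\hat z_\mu(t_i),\hat u_\mu(t_i))_{i\le k}$. Then
\be
Z\simeq\hat Z .
\label{main}
\ee
In particular, the fields of the original process (\ref{rule}) obey $(x(t_i))_{i\le k}\simeq(e^{-\gamma t_i}\hat z(t_i))_{i\le k}$.}

\medskip\noindent
We first draw the consequences for the usual observables. The proof occupies sections~\ref{sec:gauss} and~\ref{sec:joint}.

\section{Scalar Observables}

Self-averaging over the order of presentation follows from (\ref{main}). Let the $\Phi_\mu$ be uniformly Lipschitz, and put $a_\mu=\Phi_\mu(Z_\mu)-\av{\Phi_\mu(\hat Z_\mu)}$. The mean square of $p^{-1}\sum_\mu a_\mu$ is the average of $p^{-1}\sum_\mu\av{a_\mu a_{\pi\mu}}$ over the $p$ cyclic shifts $\pi$. By (\ref{main}) we may replace $Z$ by $\hat Z$, with error $o(1)$. The $a_\mu$ then become independent and centred, with bounded variances. Hence
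\be
\frac1p\sum_\mu\big[\Phi_\mu(Z_\mu)-\av{\Phi_\mu(\hat Z_\mu)}\big]\to0\qquad\text{in probability.}
\label{self}
\ee

Let $\bB$ be any unit vector, and put $y_\mu=\bB\cdot\bxi^\mu$, $R=\bB\cdot\bJ$ and $Q=\bJ^2$. Up to errors that vanish in probability,
\be
R(t)=e^{-\gamma t}\Big[R_0+\frac1N\sum_\mu y_\mu\bar u_\mu(t)\Big],\qquad
Q(t)=e^{-2\gamma t}\Big[Q_0+\frac1N\sum_\mu\av{\hat u_\mu(t)(\hat z_\mu(t)+z^0_\mu)}\Big].
\label{QR}
\ee
Indeed, (\ref{micro}) and (\ref{depois}) give these expressions with the unaveraged $u$ and $z$. They consist of sums $p^{-1}\sum_\mu b_\mu u_\mu$, with $b$ deterministic and $\|b\|_*\le c$, and of $p^{-1}\sum_\mu u_\mu(z_\mu-\bar z_\mu)$. The $u_\mu$ have bounded fourth moments and $\|z-\bar z\|_*\le c$. Clipping $b_\mu$ and $u_\mu$ at $\pm L$, and $z_\mu-\bar z_\mu$ at $\pm L^2$, therefore costs $O(1/L)$ in the mean. After that (\ref{self}) applies.

If $Q$ stays away from zero, (\ref{QR}) determines the generalization error for standard Gaussian test inputs, $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$. For the training error $E_{\rm t}=p^{-1}\sum_\mu\theta(-T^\mu x_\mu)$ we enclose the step function between Lipschitz functions. For every $\delta>0$ this gives, with probability tending to one,
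\[
\hat E(-\delta)-\delta\le E_{\rm t}\le\hat E(\delta)+\delta,\qquad
\hat E(a)=\frac1p\sum_\mu{\rm Prob}[T^\mu\hat z_\mu(t)\le a].
\]

\section{Gaussian Estimates}
\label{sec:gauss}

Since $K$ is not random, the Gaussian terms in (\ref{eff}) must come from randomness attached to the individual examples. We isolate this mechanism in a smooth finite-dimensional setting. Let $\omega^a_\mu$, $a=1,2,\ldots$, be independent standard Gaussian variables. For possibly random matrices define the norm
\[
[Y]^2=\frac1p\sum_\mu\Big\langle\sum_\nu Y_{\mu\nu}^4\Big\rangle^{1/2}.
\]
For deterministic $B$ one has $[B]\le\|B\|_2$, and also $[B]\le\|B\|\off$ if the diagonal of $B$ vanishes. A deterministic matrix (more precisely, a sequence in $N$) is {\em diffuse} if $\|B\|\le c$ and $[B]\to0$. It is {\em sparse} if its entries, and the number of nonzero entries in each row and column, are bounded.

We define two kinds of random $p$-vector recursively, in a number of steps independent of $N$. A {\em signal} is a finite sum $\sum_iB_iv^i$ with diffuse $B_i$ and sources $v^i$. A {\em source} has the form
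\[
v_\mu=F_\mu(\psi^1_\mu,\ldots,\psi^k_\mu,\omega^1_\mu,\ldots,\omega^r_\mu),\qquad
\av{v_\mu}=0,\qquad\av{\partial F_\mu/\partial\psi^i_\mu}=0\quad(i\le k).
\]
Here $k\ge0$ and $r$ are fixed, the $\psi^i$ are signals, and the $F_\mu$ are $C^2$ with uniformly bounded first and second derivatives. We establish two facts.

\medskip\noindent
(G1) {\em Let $X_\mu=(\psi^1_\mu,\ldots,\psi^k_\mu,\omega^1_\mu)$ with signals $\psi^i$, and let $X^{\rm G}$ be a centred Gaussian family with the same covariances. Then $X\simeq X^{\rm G}$, and $p^{-1}\sum_\mu\max_\nu|\av{\psi^i_\mu\omega^1_\nu}|\to0$.}

\smallskip\noindent
(G2) {\em For sources $v,v'$ and any $\delta>0$ there is a sparse $S$ with $\limsup_N\|\av{vv'^\top}-S\|_2\le\delta$.}
\medskip

Fix the finitely many signals and sources involved, including those from which they are built. Constants in this section may depend on them. By the chain rule, their Jacobians with respect to $\omega$ have operator norm at most $c$. Let $\beta\to0$ be the largest $[B_i]$ in the construction, and let $A$ stand for any of its matrices $\diag(\partial F_\mu/\partial\psi^i_\mu)$. Then $\av A=0$ and $\|A\|\le c$, and the diagonal of $A$ has a Jacobian of norm at most $c$. We use the Gaussian Poincar\'e inequalities~\cite{Pis}, $\av{|F-\av F|^r}\le c\av{|\nabla F|^r}$ for $r=2,4$, whose constants do not depend on the dimension.

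A {\em chain} is a product $Y=BA_1B_1\cdots A_lB_l$. The $A_i$ and $B_i$ come from the construction, whereas $B$ is any deterministic matrix. We claim that, with $c$ independent of $B$,
\be
[Y]\le c\,([B]+\beta\|B\|).
\label{chain}
\ee
This is clear for $l=0$, and we proceed by induction on $l$. For a deterministic vector $a$, differentiating each factor $A_i$ in turn gives
\be
|\nabla(Ya)_\mu|^2\le c\sum_{Y=Y'A_iY''}\ \sum_\lambda (Y'_{\mu\lambda})^2\,(Y''a)_\lambda^2 .
\label{grad}
\ee
Each $Y'$ is a shorter chain beginning with $B$, and $\|Y''\|\le c$. The matrix with entries $(Y''_{\lambda\nu})^2$ has bounded row and column sums, and so has bounded norm. Taking for $a$ the coordinate vectors, we find $\sum_\nu|\nabla Y_{\mu\nu}|^4\le c\sum_{Y'}\sum_\lambda(Y'_{\mu\lambda})^4$. The Poincar\'e inequality then yields $[Y-\av Y]\le c\sum_{Y'}[Y']$, which is of the required size.

For the mean, write $Y=BA_1V$, where $V$ is a shorter chain beginning with $B_1$. Because $\av{A_1}=0$, the squared length of row $\mu$ of $\av{A_1V}$ is
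\[
\sup_{|a|=1}{\rm Cov}\big((A_1)_{\mu\mu},(Va)_\mu\big)^2
\le c\sup_{|a|=1}\av{|\nabla(Va)_\mu|^2}
\le c\sum_{V'}\av{\max_\lambda(V'_{\mu\lambda})^2},
\]
where we applied (\ref{grad}) to $V$. Averaging over $\mu$ gives $\|\av{A_1V}\|_2\le c\sum_{V'}[V']\le c\beta$. Hence $[\av Y]\le\|\av Y\|_2\le c\beta\|B\|$, and (\ref{chain}) follows.

Now let $\psi=Bv$, with $v$ a source and $B$ deterministic. Repeated use of the chain rule expresses $\partial\psi_\mu/\partial\omega^a_\nu$ as a finite sum of chain entries $Y_{\mu\nu}$ with bounded coefficients. It expresses $\nabla^2\psi_\mu$ as a finite sum of terms
\[
\sum_\lambda Y_{\mu\lambda}\,(\nabla X_\lambda)^\top F''_\lambda\,(\nabla X_\lambda),
\]
where $F_\lambda$ belongs to one of the sources and $X_\lambda$ is its list of arguments. Since the Jacobians are bounded, such a term has operator norm at most $c\max_\lambda|Y_{\mu\lambda}|$. Put $e(F)=\av{\|\nabla^2F\|^2}^{1/2}$. From (\ref{chain}) and $\av{\psi_\mu\omega^a_\nu}=\av{\partial\psi_\mu/\partial\omega^a_\nu}$ we obtain
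\be
\frac1p\sum_\mu\Big[e(\psi_\mu)+\max_{\nu,a}|\av{\psi_\mu\omega^a_\nu}|\Big]\le c\,([B]+\beta\|B\|).
\label{hess}
\ee
For a signal, the left-hand side therefore tends to zero.

Small Hessians permit an approximate integration by parts. Let $X_0,X_1,\ldots,X_k$ be centred $C^2$ functions of $\omega$ with gradients bounded by $c$, and let $H(X_1,\ldots,X_k)$ have a continuous gradient bounded by $c$. With an independent copy $\omega'$ of $\omega$, the Gaussian covariance identity (see~\cite{Cha}) reads
\[
\av{X_0H}=\sum_{i\ge1}\av{\Gamma_i\,\partial_iH},\qquad
\Gamma_i=\int_0^1\!d\rho\ \nabla X_i(\omega)\cdot\big\langle(\nabla X_0)(\rho\omega+\sqrt{1-\rho^2}\,\omega')\big\rangle_{\omega'} .
\]
In particular $\av{\Gamma_i}=\av{X_0X_i}$. By the Poincar\'e inequality, the standard deviation of $\Gamma_i$ is at most $c\,e(X_0)+c\,e(X_i)$. Thus
\be
\Big|\av{X_0H}-\sum_{i\ge1}\av{X_0X_i}\av{\partial_iH}\Big|\le c\sum_{i\ge0}e(X_i).
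\label{stein}
\ee

To prove (G1), let $V=(X_\mu,X_{\pi\mu})$, and let $V^{\rm G}$ be an independent centred Gaussian vector with the same covariance. Take $H$ with first and second derivatives bounded by one, and differentiate $\av{H(\sqrt\rho\,V+\sqrt{1-\rho}\,V^{\rm G})}$ with respect to $\rho$. Apply (\ref{stein}) to the terms containing $V$, and exact integration by parts to those containing $V^{\rm G}$. The covariance terms cancel, leaving $|\av{H(V)}-\av{H(V^{\rm G})}|\le c\sum_ie(V_i)$. By (\ref{hess}), the average of this bound over $\mu$ tends to zero, uniformly in $\pi$. All these distributions have bounded fourth moments, so they lie in a $d_2$-compact set. On such a set, the metric defined by the test functions $H$ is uniformly equivalent to $d_2$. This gives $X\simeq X^{\rm G}$. The other assertion of (G1) is contained in (\ref{hess}).

To prove (G2), put $E=\av{vv'^\top}$. The Poincar\'e inequality gives $\|E\|\le c$. Fix $0<\kappa<1$ and write $E=S+B$, where $S$ retains the entries of modulus greater than $\kappa$. Then $S$ is sparse, with absolute row and column sums at most $c/\kappa$. Hence $\|B\|\le c/\kappa$. The rows of $B$ have length at most $c$, and so $[B]\le c\sqrt\kappa$. We now let $B$ itself act on a source. With $\psi=Bv'$,
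\[
\|B\|_2^2=\frac1p\sum_{\mu\nu}B_{\mu\nu}E_{\mu\nu}=\frac1p\sum_\mu\av{\psi_\mu v_\mu}.
\]
Apply (\ref{stein}) with $X_0=\psi_\mu$ and with $H$ the function $F_\mu$ defining $v_\mu$. Here $|\nabla\psi_\mu|\le c$, independently of $\kappa$. The signal arguments of $F_\mu$ drop out of the sum on the left of (\ref{stein}), since their mean derivatives vanish. The arguments $\omega^a_\mu$ and the error terms are controlled by (\ref{hess}). We conclude that $\|B\|_2^2\le c(\sqrt\kappa+\beta/\kappa)$, which proves (G2).

\section{Joint Field Distribution}
\label{sec:joint}

We now prove (\ref{main}). The first step is an exact rewriting of (\ref{true}) in terms of the solution of section~\ref{sec:eff}. For the true process define
\[
w=u-\bar u-\Sigma(z-\bar z),\qquad\phi=Mw .
\]
By (\ref{close}), $\bar z=z^0+K\bar u$. Hence $z-\bar z=Kw+K\Sigma(z-\bar z)$, that is, $z-\bar z=\Pi w$. Separating the diagonal part of $\Pi$, we get
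\[
(1+\Pi_{\rm d}\Sigma)(z-\bar z)=\Pi_{\rm d}(u-\bar u)+(\Pi-\Pi_{\rm d})w .
\]
This says that $z=h+\phi+Gu$. Each true field therefore obeys (\ref{eff}) with $\phi_\mu$ in place of $\zeta_\mu$, and
\be
u=\cU[\phi],\qquad w=\cW[Mw].
\label{fixed}
\ee

We solve (\ref{fixed}) by iteration. Represent each clock $n_\mu$ as one fixed measurable function of $\omega^1_\mu$. Let the $w^0_\mu$ be independent continuous centred Gaussian processes with covariances $q_{\mu\mu}$. Construct $w^0_\mu$ from $\omega^2_\mu,\omega^3_\mu,\ldots$ by the Gram--Schmidt procedure along a dense sequence of times. At each of these times $w^0$ is then a source. For $j\ge0$ set
\[
\phi^j=Mw^j,\qquad w^{j+1}=\cW[\phi^j].
\]
All these processes are adapted to the filtration generated by the clocks and the whole of $w^0$. For adapted $\phi,\phi'$, (\ref{basic}) and Gronwall's inequality give
\[
\|\cU[\phi](t)-\cU[\phi'](t)\|_*^2+\|\cW[\phi](t)-\cW[\phi'](t)\|_*^2\le c\int_0^t\|\phi(s)-\phi'(s)\|_*^2\,ds .
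\]
Since $M$ is regular and $\|w(t)\|_*,\|w^0(t)\|_*\le c$, it follows that
\be
\|w^j(t)-w(t)\|_*^2+\|\phi^j(t)-\phi(t)\|_*^2+\|\cU[\phi^j](t)-u(t)\|_*^2\le c^{\,j+1}/j!
\label{picard}
\ee
uniformly in $N$. By (\ref{basic}), (\ref{holder}) and regularity, the increments of $w^j$ and $\phi^j$ between times $s$ and $t$ have norm $O(|t-s|^{1/2})$.

Call a random vector an {\em approximate} source, or signal, if sources, or signals, come arbitrarily close to it in $\limsup_N\|\cdot\|_*$. We show by induction on $j$ that for all $t,s$
\be
w^j(t)\ \text{is an approximate source},\qquad
\|\av{w^j(t)w^j(s)^\top}-q(t,s)\|_1\to0 .
\label{ind}
\ee
For $j=0$ this holds by construction and (\ref{holder}). Assume that it holds for some $j$.

Consider first $\phi^j$. Divide $[0,t]$ into short intervals $I_i$ and pick $s_i\in I_i$. Then $\phi^j(t)$ is approximated by
\[
M^0w^j(t)+\sum_i\Big[\int_{I_i}M(t,s)\,ds\Big]w^j(s_i).
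\]
The matrices here are diffuse, because $P^0=K$ and $\eps\to0$. So $\phi^j(t)$ is an approximate signal. By (\ref{ind}) and dominated convergence,
\be
\|\av{\phi^j(t)\phi^j(s)^\top}-C(t,s)\|_1\to0 .
\label{cov}
\ee
For any finite set of times $t_i$, put $X_\mu=((\phi^j_\mu(t_i))_i,\omega^1_\mu)$ and $\hat X_\mu=((\zeta_\mu(t_i))_i,\omega^1_\mu)$. We claim that
\be
X\simeq\hat X .
\label{pair}
\ee
Replace the $\phi^j(t_i)$ by signals within distance $\delta$. By (G1), the pairs $(X_\mu,X_{\pi\mu})$ are then asymptotically Gaussian. On average over $\mu$, their covariances differ from those of $(\hat X_\mu,\hat X_{\pi\mu})$ by $O(\delta)+o(1)$. For covariances between a signal and $\omega^1$, this is part of (G1). For those between two signals it follows from (\ref{cov}) and the inequalities
\[
\frac1p\sum_\mu|B_{\mu,\pi\mu}|\le\|B\|_1,\qquad
\frac1p\sum_{\mu:\,\pi\mu\ne\mu}|C_{\mu,\pi\mu}(t,s)|\le\eps .
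\]
Centred Gaussian vectors with covariance matrices $A,A'$ obey $d_2^2\le\tr(\sqrt A-\sqrt{A'})^2\le\tr|A-A'|$, the last step being the Powers--St{\o}rmer inequality~\cite{PS}. Letting $\delta\to0$ proves (\ref{pair}).

Next we pass from $\phi^j$ to functionals of it. Given $t$ and $\delta$, appendix~\ref{app:time} provides finitely many times $t_i$, and $C^2$ functions $F_\mu$ with uniformly bounded first and second derivatives, such that
\be
\|w^{j+1}(t)-F(X)\|_*\le\delta,\qquad\|\hat w(t)-F(\hat X)\|_*\le\delta .
\label{smooth}
\ee
The same is true with $\cW[\phi]$ replaced by $\cU[\phi]$ or by $h+\phi+G\cU[\phi]$. Hence (\ref{pair}) implies, jointly at any finite set of times,
\be
\big(w^{j+1},\ \cU[\phi^j],\ h+\phi^j+G\cU[\phi^j]\big)\simeq(\hat w,\hat u,\hat z).
\label{step}
\ee

To obtain the first half of (\ref{ind}) for $j+1$, take $F$ as in (\ref{smooth}). Form $\tilde X$ from $X$ by replacing the $\phi^j(t_i)$ with signals $\psi^i$ within distance $\delta'$. Then $F(\tilde X)-r$ is a source, where
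\[
r_\mu=\av{F_\mu(\tilde X_\mu)}+\sum_i\av{\partial_iF_\mu(\tilde X_\mu)}\,\psi^i_\mu .
\]
Define $\hat r$ in the same way from $\hat X$. By Gaussian integration by parts, $\hat r_\mu$ is the orthogonal projection of $F_\mu(\hat X_\mu)$ onto the span of $1$ and the $\zeta_\mu(t_i)$. By (\ref{orth}), $\hat w_\mu(t)$ is orthogonal to this span. Therefore $\|\hat r\|_*\le\delta$. Now couple $\tilde X_\mu$ optimally to $\hat X_\mu$. The $\partial_iF_\mu$ are bounded and Lipschitz, and the $\zeta_\mu(t_i)$ have bounded variances. So (\ref{pair}) gives $\limsup\|r-\hat r\|_*\le c_\delta\delta'$, with $c_\delta$ independent of $\delta'$. For small $\delta'$, our source is asymptotically within $3\delta$ of $w^{j+1}(t)$, as required.

For the second half, let $E=\av{w^{j+1}(t)w^{j+1}(s)^\top}-q(t,s)$. By (\ref{step}), $p^{-1}\sum_\mu|E_{\mu,\pi\mu}|\to0$ uniformly in $\pi$. The support of a sparse matrix is covered by a bounded number of permutations, and hence
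\be
p^{-1}\tr(O^\top E)\to0\qquad\text{for every sparse } O .
\label{sparse}
\ee
On the other hand, the first half of (\ref{ind}) and (G2) provide a sparse $S$ with $\limsup\|E-S\|_1\le\delta$. Let $L$ bound $\|S\|$. By the Weierstrass theorem there is an odd polynomial $\varphi$ with $|\varphi(x)|\le1$ and $x\varphi(x)\ge x-\delta$ on $[0,L]$. Let $O$ be obtained from $S$ by applying $\varphi$ to its singular values. Then $\|O\|\le1$, and $O$ is sparse, being a fixed linear combination of matrices $S(S^\top S)^k$. Moreover
\[
\|S\|_1\le p^{-1}\tr(O^\top S)+\delta\le p^{-1}\tr(O^\top E)+\|E-S\|_1+\delta .
\]
With (\ref{sparse}) this gives $\limsup\|E\|_1\le3\delta$, and the induction is complete.

Thus (\ref{step}) holds for every $j$. Letting $j\to\infty$ and using (\ref{picard}) proves (\ref{main}).

The teacher fields $y_\mu$ and outputs $T^\mu$ are constants attached to the examples, so they can be included in the $\Phi_\mu$ of (\ref{self}). The joint distribution studied in~\cite{RSC} is therefore given, for the training set at hand, by
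\be
P_t(x,y,T)=\frac1p\sum_\mu\av{\delta(x-e^{-\gamma t}\hat z_\mu(t))}\ \delta(y-y_\mu)\ \delta_{T,T^\mu}.
\label{final}
\ee
The error vanishes in probability on any test function that is uniformly Lipschitz in $x$.

\section{Comparison of Random and Structured Training Sets}

It remains to see when $\eps\to0$. Suppose first that the $\bxi^\mu$ are independent, with $\alpha$ and $\alpha^{-1}$ bounded, and that for some constant $b$
\be
\av{e^{(a\cdot\bxi^\mu)^2/b}}_{\rm sets}\le2\qquad\text{for all $\mu$ and all unit vectors } a .
\label{subg}
\ee
The inputs need not be identically distributed or isotropic, and their components need not be independent. Uniform binary inputs are a special case. We show that {\em almost surely $\|K\|$ remains bounded and $\eps\to0$, uniformly over all $g_\mu$, $\eta$, $\gamma$ and $\bJ_0$ allowed in (\ref{rule}) and (\ref{bounds})}. The outputs and the initial weights may thus be chosen after the inputs have been seen.

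For a unit vector $a$, (\ref{subg}) bounds the probability of $\sum_\mu(a\cdot\bxi^\mu)^2>LN/4$ by $2^pe^{-LN/(4b)}$. A union bound over a $\frac12$-net of at most $5^N$ unit vectors shows that $\|K\|\le L$ except with probability $e^{-N}$, for a large constant $L\ge1$. We work on this event. Consider the products
\[
V=KD_1KD_2\cdots D_nK,\qquad D_i\ \text{diagonal},\quad\|D_i\|\le1,\quad n\ge0 .
\]
The term $K(\Sigma K)^n$ of $\Pi$ has a kernel which is an integral of such products, of total weight at most $c^n/(n-1)!$. The other factors in $P$, in $M=P-G$ and in $C$ are diagonal and bounded. It is therefore enough to prove $\sup_D\|V\|\off\to0$ for each fixed $n$.

Fix $\kappa>0$. We will find a constant $m$ such that, almost surely for large $N$, no $V$ has $m$ entries of modulus above $2\kappa$ whose $2m$ indices are all distinct. All such off-diagonal entries then lie in $2m$ rows and $2m$ columns. This gives $\|V\|\off^4\le4\kappa^2\|V\|^2+4m\|V\|^4/p$, which suffices.

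Round the entries of the $D_i$ to a grid so fine that $V$ changes by at most $\kappa$ in norm. There are at most $e^{c_1N}$ rounded choices. Here and below, $c_1,c_2,c_3>0$ do not depend on $m$. Fix one choice and a set $I$ of $2m$ indices. Suppose that the squares of the off-diagonal entries of the block $V_{II}$ sum to at least $m\kappa^2$. Split each $D_i$ into its parts inside and outside $I$. Then $V_{II}$ becomes a sum of $2^n$ products of diagonal matrices and of blocks
\[
(\bxi^\mu\cdot S\bxi^\nu/N)_{\mu,\nu\in I},\qquad\|S\|\le L^n .
\]
There are at most $(n+1)^2$ matrices $S$, and each depends only on the inputs outside $I$. The off-diagonal part of a product $AB$ has Frobenius norm at most $\|B\|$ times that of $A$'s, plus $\|A\|$ times that of $B$'s. Hence one of these $S$, or its transpose, satisfies
\be
\sum_{\mu<\nu,\ \mu,\nu\in I}(\bxi^\mu\cdot S\bxi^\nu/N)^2\ge c_2m .
\label{bad}
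\ee

Condition on the inputs outside $I$, and reveal those in $I$ in increasing order. The terms of (\ref{bad}) with a given $\nu$ sum to $|A_\nu\bxi^\nu|^2/N$, where the matrix $A_\nu$ is already known and has at most $2m$ rows. On our event $\|A_\nu\|^2\le L^{2n+1}$; replace $A_\nu$ by zero if this bound fails. From (\ref{subg}) we have $\av{e^{a\cdot\bxi^\nu}}_{\rm sets}\le2e^{b|a|^2/4}$ for all $a$. With a standard Gaussian vector $\omega$ of dimension $2m$, and $c_3=1/(2bL^{2n+1})$, it follows that
\[
\av{e^{c_3|A_\nu\bxi^\nu|^2}}_{\bxi^\nu}=\av{e^{\sqrt{2c_3}\,\omega\cdot A_\nu\bxi^\nu}}_{\omega,\bxi^\nu}\le2\av{e^{|\omega|^2/4}}_\omega=2^{m+1}.
\]
So the probability that (\ref{bad}) holds and $\|K\|\le L$ is at most $2^{2m(m+1)}e^{-c_2c_3mN}$. There are at most $2(n+1)^2p^{2m}e^{c_1N}$ cases. Taking $m>c_1/(c_2c_3)$ and applying the Borel--Cantelli lemma completes the proof.

For Hebbian learning our equations are explicit. One has $\chi=\Sigma=0$ and $P=K$, so that
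\[
e^{-\gamma t}\hat z_\mu(t)=e^{-\gamma t}z^0_\mu+\frac{\eta(1-e^{-\gamma t})}{\alpha\gamma}\sum_{\nu\ne\mu}K_{\mu\nu}T^\nu+e^{-\gamma t}\zeta_\mu(t)+\eta K_{\mu\mu}T^\mu\int_{(0,t]}e^{-\gamma(t-s)}dn_\mu(s).
\]
The third term has variance $\eta^2(1-e^{-2\gamma t})(2\alpha\gamma)^{-1}\sum_{\nu\ne\mu}K_{\mu\nu}^2$. The two sums over $\nu$, divided by $\alpha$, are the variables called $u_1$ and $u_2$ in~\cite{RSC}, and the last term is the non-Gaussian contribution found there. Averaging over binary training sets returns the field distribution of~\cite{RSC}.

The theory also applies where there is no ensemble at all. Let $p\equiv1\pmod4$ be prime, and let $K_{\mu\nu}=\delta_{\mu\nu}+p^{-1/2}\big(\frac{\mu-\nu}{p}\big)$, with the Legendre symbol. This Paley matrix satisfies $K^2=2K-O$ and $KO=O$, where $O$ projects onto the constant vectors. Its eigenvalues are $0$, $1$ and $2$, and it is the overlap matrix of $p$ inputs in dimension $N=(p+1)/2$. Take $\bJ_0=0$ and $g_\mu=g$, for any admissible nonlinear $g$. By cyclic symmetry and uniqueness, all examples have the same effective process. The matrices $P(t,s)$ and $C(t,s)$ are then combinations of $1$, $K$ and $O$ with bounded coefficients, so $\eps=O(p^{-1/4})$. The problem reduces to one scalar process, with $G=(1-\Sigma)^{-1}+O(1/p)$.

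Some hypothesis beyond (\ref{bounds}) is needed. Take orthogonal inputs of length $\sqrt N$ and list each of them twice, with $g_\mu=1$, $\eta=1$, $\gamma=0$ and $\bJ_0=0$. Each $z_\mu(t)$ is then a Poisson variable, whereas $\hat z_\mu(t)$ has a Gaussian component. In this case (\ref{main}) fails, and $\eps\ge1$.

\section{Discussion}

We have obtained the joint field distribution and the scalar observables of on-line learning for a given restricted training set and an arbitrary bounded smooth rule. The explicit weight vector, on which the Hebbian solution of~\cite{RSC} rests, is not needed, and neither is the average over training sets. The noise in the order of presentation is enough to produce the Gaussian part of each field, provided that the matrices in (\ref{eps}) spread it over many examples. For sub-Gaussian inputs, the result includes teachers of arbitrary complexity, adversarial outputs, and initial weights computed from the training set itself.

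The result has limitations. It concerns fixed time intervals and gives no rate of convergence. It does not cover the discontinuous perceptron rule. Nor does it cover the linearly growing rules, hidden units, mini-batches and general regularizers which~\cite{FW} admits for inputs with independent components. Finally, the example with duplicated inputs suggests that coherent training sets call for effective processes of several examples each. We leave the construction of such a theory open.

\appendix
\section{Solution of the Self-Consistency Equations}
\label{app:sol}

We begin with the response, dropping hats and the index $\mu$. Linearizing (\ref{eff}) gives a linear equation with a source $f'(s,z(s-))v(s)$ at each jump $s$, where $f'=\partial f/\partial z$. Its solution is bounded by $c^{\,n(\tau)+1}\sup|v|$, so we may differentiate under the average. Mecke's formula~\cite{LP} states that $\av{\int F(s,n)\,dn(s)}=\alpha^{-1}\int\av{F(s,n+\delta_s)}\,ds$. It gives
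\be
\chi(t,s)=\frac1\alpha\av{f'(s,z(s-))\,k^s(t)},\qquad
k^s(t)=1+\int_{(s,t]}f'(r,z^s(r-))\,(Gk^s)(r-)\,dn(r).
\label{chi}
\ee
Here $z^s$ is the process with an extra jump at $s$, and $k^s$ vanishes before time $s$. We have $|k^s|\le c^{\,n(\tau)}$, and $\av{|k^s(t)-k^s(t')|}\le c|t-t'|$ for $t,t'\ge s$, with constants depending on a bound for $G$.

We construct the solution by iteration. Since only the separate distributions of the $p$ processes matter, we may realize them all with one clock and one independent sequence of standard Gaussian variables. Choose linear isometries $\iota_1,\ldots,\iota_p$, with mutually orthogonal ranges, from the $L^2$ space of all these variables into the closed span of the Gaussian sequence. Given $(G,h,\zeta)$, compute $\bar u$, $\Sigma$, $w$ and $P$ from (\ref{eff})--(\ref{prop}), and put
\[
G^{\rm new}_\mu=P_{\mu\mu},\qquad h^{\rm new}=z^0+K\bar u-G^{\rm new}\bar u,\qquad
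\zeta^{\rm new}_\mu(t)=\sum_{\nu\ne\mu}\iota_\nu\big((P_{\mu\nu}w_\nu)(t)\big).
\]
The process $\zeta^{\rm new}_\mu$ is Gaussian with covariance $C_{\mu\mu}$, so a fixed point solves (\ref{close}). We start from $G_\mu=K_{\mu\mu}$, $h=z^0$ and $\zeta=0$.

We first derive bounds that hold at every step, with constants depending only on $\Lambda$ and $\tau$. The norm
\[
|A|_\lambda=\|A^0\|+\sup_t\int_0^te^{-\lambda(t-s)}\|A(t,s)\|\,ds
\]
is submultiplicative, and the integration operator $\Theta$ has $|\Theta|_\lambda\le1/\lambda$. Suppose that $|G|_\lambda\le2\Lambda$. Let $\tilde G$ be the scalar operator with coefficients $\|G^0\|$ and $\|G(t,s)\|$, and put $b=\eta/\alpha$. Taking moduli in (\ref{chi}) shows that $\|\chi(t,s)\|$ is at most the kernel of $(1-b\Theta\tilde G)^{-1}b\Theta$. Hence $|\chi|_\lambda$ and $|\Sigma|_\lambda$ are $O(1/\lambda)$, while $|\Pi|_\lambda$ and $|P|_\lambda$ are at most $\Lambda+O(1/\lambda)$. For a large $\lambda$ depending only on $\Lambda$, the bound $|G|_\lambda\le2\Lambda$ is therefore preserved.

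If $|A|_\lambda\le c$ and $B$ is strict with kernel bounded by $c$, then the kernel of $AB$ is uniformly bounded. This applies in turn to the majorant of $\chi$, and to
\[
\Sigma=(1+\chi G)^{-1}\chi,\qquad\Pi-K=\Pi\Sigma K,\qquad
P-K=(1+\Pi_{\rm d}\Sigma)^{-1}(\Pi-K-\Pi_{\rm d}\Sigma K).
\]
All kernels, including that of $G$, are thus bounded by $c$, and $\chi$ is regular by (\ref{chi}). A strict regular operator stays regular when multiplied on the right by an operator with bounded coefficients, and products of regular operators are regular. The identities $\Sigma=\chi(1-G\Sigma)$, $\Pi=K+K\Sigma\Pi$ and $P=\Pi-\Pi_{\rm d}\Sigma P$ now show that $\Sigma$, $\Pi$ and $P$ are regular.

Let $V(t)=\max_\mu\av{\zeta_\mu(t)^2}$. Since $\Sigma$ is strict, $\av{w_\nu(t)^2}\le c+c\int_0^tV$. The rows of $K$ and of $P(t,s)$ have bounded length, so also $V^{\rm new}(t)\le c+c\int_0^tV$. The bound $V(t)\le ce^{ct}$ is thus preserved. Regularity and (\ref{basic}) then give (\ref{holder}), first for $w_\nu$ and then for $\zeta^{\rm new}_\mu$. In particular $\zeta^{\rm new}_\mu$ has a continuous version.

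We turn to convergence. Denote differences between two states by $\delta$, and put
\[
D(t)=\max_\mu\Big[\av{(\delta h_\mu(t)+\delta\zeta_\mu(t))^2}+\int_0^t\delta G_\mu(t,s)^2ds\Big],\qquad I(t)=\int_0^tD(s)\,ds .
\]
By (\ref{basic}) and Gronwall's inequality,
\[
\av{\delta u(t)^2}\le cI(t),\qquad\av{\delta z(t)^2}\le c[D(t)+I(t)],\qquad
\av{\delta z^s(t)^2}\le c[D(t)+D(s)+I(t)].
\]
Use these in (\ref{chi}), together with the bound on $f''$ and the Cauchy--Schwarz inequality. Gronwall's inequality gives $\av{|\delta k^s(t)|}^2\le c[D(s)+I(t)]$, and so
\be
\|\delta\chi(t,s)\|^2\le c\,[D(s)+I(t)].
\label{dchi}
\ee
A kernel bound of this form survives multiplication on either side by a causal operator with bounded coefficients. It also holds for $A\,\delta G\,B$ when $A$ and $B$ are strict with bounded kernels. Taking differences in the three identities used for regularity, we find that it holds for $\delta\Sigma$, $\delta\Pi$ and $\delta P$. It follows that $\av{\delta w(t)^2}\le cI(t)$, and finally that
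\[
D^{\rm new}(t)\le c\int_0^tD(s)\,ds .
\]
The distance $D$ between iterates $k$ and $k+1$ is therefore at most $c^{k+1}/k!$. The Gaussian processes converge uniformly in mean square, and the kernels converge uniformly by (\ref{dchi}). The limit is a fixed point and inherits all the above bounds.

For uniqueness, realize any other solution on the same probability space and iterate from it. Its operators $G_\mu$, its functions $h_\mu$ and the covariances of its $\zeta_\mu$ are unchanged by the iteration. Yet its distance $D$ from our fixed point tends to zero, by the same estimate. The two solutions therefore coincide.

\section{Passage between Discrete and Continuous Time}
\label{app:time}

We first prove (\ref{depois}). Let $L(t)=\sum_\mu n_\mu(t)$, a Poisson process of rate $N$. The indices of the clocks that ring are independent, uniform, and independent of $L$, so they can serve as the $\mu(\ell)$. By (\ref{micro}), $\tilde u(t)=U(L(t))$ and $\tilde z=z^0+K\tilde u$ solve (\ref{true}) with $f_\mu$ replaced by
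\[
\tilde f_\mu(s,z)=\eta\,\sigma^{-L(s-)-1}g_\mu(\sigma^{L(s-)}z).
\]
We have $|\tilde f_\mu-f_\mu|\le\rho(s)(1+|z|)$, where $\rho(s)=c|\sigma^{-L(s-)-1}-e^{\gamma s}|+c|\sigma^{L(s-)}-e^{-\gamma s}|$. For each integer $k$,
\[
\av{\sigma^{kL(s)}}=e^{Ns(\sigma^k-1)}=e^{-k\gamma s}+O(1/N),
\]
and so $\av{\rho(s)^4}\to0$ uniformly in $s$. Also $|\tilde u_\mu|\le\eta\sigma^{-L(\tau)}n_\mu(\tau)$, which gives $\av{|\tilde z|^4}\le cp^2$. By (\ref{basic}) and Gronwall's inequality, $\|\tilde u(t)-u(t)\|_*\to0$.

The vectors $U(L(t))$ and $U(\lfloor Nt\rfloor)$ differ by $k=|L(t)-\lfloor Nt\rfloor|$ updates, each of size at most $\eta\sigma^{-L(t)-Nt}$. Given $L(t)$, the squared numbers of these updates per example have expected sum at most $k+k^2/p$. Since $\av{k^4}=O(N^2)$, we get $\|U(L(t))-U(\lfloor Nt\rfloor)\|_*^2=O(N^{-1/2})$. This proves (\ref{depois}).

Finally we prove (\ref{smooth}). Let $\phi$ be $\phi^j$ or $\zeta$, and write $u=\cU[\phi]$ and $z=h+\phi+Gu$. Then $\|z(t)\|_*\le c$ and $\|z(t)-z(s)\|_*^2\le c|t-s|$. Also $|\partial_tf_\mu|\le c(1+|z|)$. Take a grid $t_i=i\tau/k$, with counts $\nu_{\mu i}=n_\mu(t_{i+1})-n_\mu(t_i)$. Define $\tilde u$, constant on each $[t_i,t_{i+1})$, by $\tilde u(0)=0$ and
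\[
\tilde u_\mu(t_{i+1})=\tilde u_\mu(t_i)+\nu_{\mu i}\,f_\mu\big(t_i,\ h_\mu(t_i)+\phi_\mu(t_i)+(G_\mu\tilde u_\mu)(t_i)\big).
\]
The coefficient of $\nu_{\mu i}$ is known at time $t_i$. Hence (\ref{basic}) and Gronwall's inequality give $\sup_t\|u(t)-\tilde u(t)\|_*^2\le c/k$.

Fix a large $k$. If the vector of counts $\nu_\mu$ is replaced by a real vector $\nu'_\mu$, the recursion shows that $\tilde u_\mu$ changes by at most $c_k(1+|\nu_\mu|)^k|\nu_\mu-\nu'_\mu|$. The counts are a function of $\omega^1_\mu$. We approximate this function in $L^4$ by a smooth one of compact support, and use that for $\nu'_\mu$. (If $\alpha$ varies with $N$, obtain the clocks by rescaling a unit-rate process. The counts then form a compact family in $L^4$, so finitely many smooth functions suffice.) The additional error can be made arbitrarily small.

The resulting $\tilde u_\mu(t)$ is a function of the $\phi_\mu(t_i)$ and of $\omega^1_\mu$, and it is the same function for both choices of $\phi$. Its first and second derivatives are bounded uniformly in $\mu$ and $N$, because $f_\mu$, $f'_\mu$ and $f''_\mu$ are. This deals with $\cU[\phi](t)$. The quantities $\cW[\phi](t)$ and $(h+\phi+G\cU[\phi])(t)$ are affine in $\cU[\phi]$ and $\phi$, through operators with bounded coefficients. Inserting $\tilde u$, replacing $\phi$ by its grid values inside time integrals, and adding $t$ to the list of times gives the required approximations.

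\end{document}
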